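\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\mmse}{\mathrm{MMSE}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ju}{\mathrm{j}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\He}{\mathrm{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Asymptotic Latency of Synchronous Smoothing\\ for Raised-Cosine-Type Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much lookahead a cyclic Wiener smoother needs to deliver its synchronous gain at high signal-to-noise ratio (SNR).
We consider pulse-amplitude modulation in white noise, with an integer number $P\geq2$ of samples per symbol and excess bandwidth $0<\alpha\leq1$.
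The pulse spectrum is assumed to be given by an entire function on its central band and on each roll-off band, as happens for root raised cosines with any timing offset and any finite multipath channel.
We prove that, with a lag of $\ell\ln\mathrm{SNR}$ samples, the product of the SNR and the time-averaged linear minimum mean squared error converges to a function of $\ell$, which is obtained from a planar equilibrium problem.
This function depends on the pulse only through $\alpha$ and one algebraic resonance condition, and it is not determined by the Karhunen-Lo\`eve spectrum.
For $\alpha<1$, no noise is removed in the limit until $\ell$ exceeds a positive threshold, and the excess over the non-causal value decays as $1/(\pi^2\ell)$.
We express the curve through a conformal map for $\alpha<1-1/P$, and in elementary form for $\alpha=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

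\IEEEPARstart{D}{igital} communication signals usually occupy more bandwidth than their symbol rate requires.
The two roll-off bands then carry the same symbols, which makes the signal \textit{cyclostationary} (CS).
A receiver that knows the symbol timing can combine these bands with the \textit{cyclic Wiener filter}~\cite{Gardner1993}, and thereby reject noise that no time-invariant filter can separate from the signal.

Vil\`a-Insa and Riba~\cite{VilaRiba} called the resulting improvement the \textit{synchronous gain} and studied it through the \textit{Karhunen-Lo\`eve} (KL) spectrum.
At high signal-to-noise ratio (SNR), their expression for the non-causal minimum mean squared error (MMSE) reduces to a count of dimensions.
For pulse-amplitude modulation (PAM) with $P$ samples per symbol and excess bandwidth $\alpha$, a synchronous smoother lets through a fraction $1/P$ of the noise, whereas a time-invariant one lets through $(1+\alpha)/P$.
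Both figures assume that the whole future is available.
It is thus natural to ask how long a receiver has to wait for this gain, and how much of it is available under a given latency.

Fixed-lag smoothing goes back to Wiener~\cite{Wiener1949}, who expressed its error in terms of a spectral factor.
The closest study to ours is that of Venkat \textit{et al.}~\cite{Venkat2016}, on scalar stationary inputs in continuous time.
They showed that the error with finite lookahead is not determined by the mutual information rate.
At fixed SNR, they also proved exponential convergence to the non-causal error for rational spectra, and observed a polynomial rate numerically for a band-limited one.
For CS signals, the spectral factor is a $P\times P$ matrix~\cite{WienerMasani} and the scalar integral formula for it no longer applies.
Explicit factorizations are known for special symbols, such as certain algebraic $2\times2$ ones~\cite{Its2005,Jordan2026}.
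We are not aware of any that covers the raised-cosine family, nor of an earlier high-SNR latency law for it.

Our approach is to find only the exponential growth rates of the spectral factor in the complex frequency plane, and to show that they determine the error.
Obtaining such rates from an equilibrium problem is the idea behind the $g$-function method for Riemann-Hilbert problems~\cite{DVZ1997}, and it is related to the use of harmonic maps in singular perturbation theory~\cite{KNPS2015}.
The comparison with the true factor rests on a maximum principle for Hermitian metrics, as in~\cite{Donaldson1992,CoifmanSemmes1993}.

The main contributions concern linear estimation of PAM signals in white noise, with integer $P\geq2$, $0<\alpha\leq1$ and the piecewise entire pulse spectra of Definition~\ref{def:pulse}:
\begin{itemize}
\item We obtain the exact high-SNR trade-off between error and lag, on the scale of $\ln\mathrm{SNR}$ samples (Theorem~\ref{thm:main}). The roll-off shape, timing offset and channel affect it only through one resonance condition.
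\item For $\alpha<1$, we prove that there is a positive latency threshold, and that the approach to the non-causal error has the same leading term for all $P$ and $\alpha$ (Corollary~\ref{cor:tail}).
\item We solve the equilibrium problem for $\alpha=1$ (Corollary~\ref{cor:full}) and for $\alpha<1-1/P$ (Theorem~\ref{thm:slit}). In the latter range, resonance plays no role.
\item We show that root raised cosines with identical KL spectra can have different latencies. With $P=2$ and no timing offset, reducing $\alpha$ from $1$ to $1/2$ exactly doubles the asymptotic lag at every error level.
\end{itemize}

The remainder of the paper proceeds as follows.
Sections~\ref{sec:prelim} and~\ref{sec:problem} introduce the signals and the estimation problem.
Section~\ref{sec:equilibrium} defines the equilibrium problem, and Section~\ref{sec:main} derives the smoothing performance from it.
Section~\ref{sec:explicit} gives explicit solutions, which Section~\ref{sec:illustration} applies to root raised cosines.
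The longer proofs are collected in the Appendix.

\textit{Notation:} Boldface lowercase and uppercase letters stand for vectors and matrices.
We write $\cdot^{\He}$ for the conjugate transpose, $\lVert\cdot\rVert$ and $\lVert\cdot\rVert_{\mathrm F}$ for the operator and Frobenius norms, and $\ju$ for the imaginary unit.
Matrix inequalities refer to the positive semidefinite order.
The length of a set $E\subset\mathbb R$ is $\lvert E\rvert$, the Laplacian is $\Delta$, and $W^{k,p}$ denotes a Sobolev space.

\section{Preliminary definitions and background}\label{sec:prelim}

Fix an integer $P\geq2$ and $0<\alpha\leq1$, and let $a\triangleq(1-\alpha)/2$.
Frequency $\nu$ is measured in units of the symbol rate.
The signal of interest is
\begin{equation}
d(n)=\sum_{k\in\mathbb Z}\xi(k)\,b\bigl(\tfrac nP-k\bigr),\qquad b(t)=\int B(\nu)\eu^{\ju2\pi\nu t}\der\nu,
\end{equation}
where the symbols $\{\xi(k)\}$ are uncorrelated, with zero mean and unit variance.

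\begin{definition}[Admissible pulse]\label{def:pulse}
A pulse is admissible if $B(\nu)=0$ for $\lvert\nu\rvert>1-a$, and $B$ coincides on $(a-1,-a)$, $(-a,a)$ and $(a,1-a)$ with entire functions $B_-$, $B_0$ and $B_+$, none of them identically zero.
The central band is absent when $\alpha=1$.
\end{definition}

The root raised cosine has $B_0=1$ and $B_\pm(\nu)=\cos\bigl(\frac{\pi}{2\alpha}(\pm\nu-a)\bigr)$.
Raised cosines and trapezoidal spectra are also admissible.
The class is preserved by delays and by nonzero channels with finitely many paths.

\subsection{Polyphase representation}

The blocks $\mathbf d(k)\triangleq[d(kP+p)]_{p=0}^{P-1}$ form a \textit{wide-sense stationary} (WSS) process with spectral density $\mathbf b(\nu)\mathbf b^{\He}(\nu)$, where
\begin{equation}
\mathbf b(\nu)=\sum_{k\in\mathbb Z}B(\nu+k)\mathbf e(\nu+k),\qquad
\mathbf e(s)\triangleq\bigl[\eu^{\ju2\pi sp/P}\bigr]_{p=0}^{P-1}.
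\end{equation}
Its eigenvalues $\lVert\mathbf b(\nu)\rVert^2,0,\dots,0$ make up the KL spectrum.
The vector $\mathbf b$ has period one.
It equals $B_0\mathbf e$ on $(-a,a)$, and on $(a,1-a)$ it equals the entire function
\begin{equation}\label{eq:v}
\mathbf v(s)\triangleq B_+(s)\mathbf e(s)+B_-(s-1)\mathbf e(s-1).
\end{equation}

\subsection{Resonance}\label{ssec:resonance}

By a \textit{translate} we always mean an integer translate of $s$.
The vector $\mathbf e$ has period $P$, and any $P$ consecutive translates of it form a Vandermonde basis of $\mathbb C^P$.
By~\eqref{eq:v}, each translate of $\mathbf v$ links two neighboring vectors of this basis.
Hence, away from the zeros of the coefficients $B_\pm$ involved, \textit{any $P-1$ consecutive translates of $\mathbf v$ and any one translate of $\mathbf e$ form a basis}.
The coordinates of $P$ consecutive translates of $\mathbf v$ form a cyclic bidiagonal matrix, with determinant
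\begin{equation}\label{eq:R}
R(s)=\prod_{p=0}^{P-1}B_+(s+p)-(-1)^P\prod_{p=0}^{P-1}B_-(s+p-1).
\end{equation}
We call the pulse \textit{resonant} if $R\equiv0$.

\section{Fixed-lag smoothing: problem statement}\label{sec:problem}

We observe
\begin{equation}
x(n)=\sqrt\rho\,d(n)+z(n),
\end{equation}
where $\{z(n)\}$ is white, has zero mean and unit variance, and is uncorrelated with the symbols.
The parameter $\rho$ is the SNR when $\{d(n)\}$ has unit power, and we set $q\triangleq\ln\rho>0$.
For a lag $L\geq0$, let $\widehat d_L(n)$ be the best linear estimate of $d(n)$ from $\{x(n'):n'\leq n+L\}$.
Our figure of merit is
\begin{equation}
\mmse_L(\rho)\triangleq\frac1P\sum_{n=0}^{P-1}\mathrm E\bigl[\lvert d(n)-\widehat d_L(n)\rvert^2\bigr].
\end{equation}
Since $x(n)$ is among the data, $\rho\,\mmse_L$ is also the error in estimating $z(n)$.
It is at most one, it is nonincreasing in $L$, and $\rho\,\mmse_\infty\to1/P$ as $\rho\to\infty$~\cite[Sec.~VI-B]{VilaRiba}.

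\subsection{Delay profile of the whitening filter}

Let $\mathbb H\triangleq\{s=\nu-\ju y:y>0\}$.
The blocks $\mathbf x(k)$ have a spectral density that is bounded and bounded away from zero.
By the Wiener-Masani theorem~\cite{WienerMasani}, it factors almost everywhere as
\begin{equation}
\mathbf I+\rho\,\mathbf b\mathbf b^{\He}=\mathbf F\mathbf F^{\He},
\end{equation}
where $\mathbf F$ and $\mathbf F^{-1}(s)=\sum_{k\geq0}\mathbf A_k\eu^{-\ju2\pi ks}$ are bounded, holomorphic and $1$-periodic on $\mathbb H$.
We define $\mathbf H_q(s)\triangleq\mathbf F(s)\mathbf F^{\He}(s)$ on all of $\mathbb H$.
The maximum principle gives
\begin{equation}\label{eq:apriori}
\mathbf I\leq\mathbf H_q(s)\leq C\eu^q\mathbf I,
\end{equation}
with $C$ independent of $q$ and $s$.

\begin{lemma}[Innovations form of the error]\label{lem:innov}
Let $\sigma_q$ be the measure with mass $\lVert\mathbf A_k\rVert_{\mathrm F}^2/P$ at $Pk/q$, for each $k\geq0$. Then
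\begin{equation}\label{eq:sandwich}
1-\sigma_q\bigl(\bigl[0,\tfrac{L+P}q\bigr]\bigr)\leq\rho\,\mmse_L\leq1-\sigma_q\bigl(\bigl[0,\tfrac{L-P}q\bigr]\bigr),
\end{equation}
and, for $\kappa>0$,
\begin{equation}\label{eq:laplace}
\int\eu^{-\kappa\ell}\der\sigma_q(\ell)=\frac1P\int_0^1\Tr\mathbf H_q^{-1}\Bigl(\nu-\ju\frac{\kappa P}{4\pi q}\Bigr)\der\nu.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The innovations $\mathbf u(k)=\sum_i\mathbf A_i\mathbf x(k-i)$ are orthonormal, span the same past as $\mathbf x$, and satisfy $\mathrm E[\mathbf u(k)\mathbf z^{\He}(0)]=\mathbf A_k$.
The total error in estimating $\mathbf z(0)$ from the blocks up to $K$ is therefore $P-\sum_{k\leq K}\lVert\mathbf A_k\rVert^2_{\mathrm F}$.
For $0\leq n<P$, the samples up to $n+L$ contain the blocks up to $\lfloor L/P\rfloor-1$ and are contained in those up to $\lfloor L/P\rfloor+1$.
This proves~\eqref{eq:sandwich}, and~\eqref{eq:laplace} is Parseval's identity.
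\end{IEEEproof}

We will combine this lemma with the continuity theorem~\cite[Sec.~XIII.1]{Feller}: if Laplace transforms converge for all $\kappa>0$, then the distribution functions converge at every continuity point of the limit.

\subsection{Asynchronous benchmark}

Let $\mmse_{L,\mathrm{WSS}}$ be the least time-averaged error of a time-invariant smoother with lag $L$.
Its limit is an elementary consequence of the scalar theory.
For $0<W<1$, define
\begin{equation}\label{eq:Lambda}
\Lambda_W(\ell)\triangleq
\begin{cases}
1,&\ell\leq\frac1{2\pi}\tan\frac{\pi W}2,\\[2pt]
\frac1\pi\arccos\bigl(\cos\pi W-\frac{\sin\pi W}{2\pi\ell}\bigr),&\text{otherwise},
\end{cases}
\end{equation}
and let $\Lambda_1\equiv1$.

\begin{proposition}[Time-invariant smoothing]\label{prop:wss}
For an admissible pulse, if $\rho\to\infty$ and $L/\ln\rho\to\ell\in(0,\infty)$, then $\rho\,\mmse_{L,\mathrm{WSS}}\to\Lambda_W(\ell)$, with $W=(1+\alpha)/P$.
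\end{proposition}
\begin{IEEEproof}
The error is that of a WSS signal with the time-averaged spectral density $S(f)$, which is supported on $\lvert f\rvert\leq W/2$.
We use Lemma~\ref{lem:innov} with blocks of length one.
Now $q^{-1}\ln H_q$ is the Poisson integral of $q^{-1}\ln(1+\rho S)$, which tends to the indicator of the band, boundedly and locally uniformly off a finite set.
The integrand of~\eqref{eq:laplace} thus tends to zero almost everywhere in the band.
Outside the band it tends to $\eu^{-\kappa\tau_W(f)}$, where
\begin{equation}\label{eq:tauW}
\tau_W(f)=\frac14\int_{-W/2}^{W/2}\frac{\der f'}{\sin^2\pi(f-f')}=\frac{\sin\pi W}{2\pi(\cos\pi W-\cos2\pi f)}.
\end{equation}
The out-of-band frequencies with $\tau_W\leq\ell$ have total length $1-\Lambda_W(\ell)$.
\end{IEEEproof}

\section{The equilibrium problem}\label{sec:equilibrium}

The delay~\eqref{eq:tauW} is $1/(4\pi)$ times the normal derivative of the harmonic measure of the occupied band.
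In the synchronous case, this harmonic measure is replaced by two coupled functions.

Consider the half-cylinders $\mathcal C_1\triangleq\mathbb H/\mathbb Z$ and $\mathcal C_2\triangleq\mathbb H/(P-1)\mathbb Z$, with coordinates $(\nu,y)$.
Each one is conformally a punctured disc.
We split the boundary of $\mathcal C_i$ into a \textit{signal arc} $E_i$ and a \textit{noise arc} $N_i$:
\begin{equation}
E_1=(-a,a),\quad N_1=(a,1-a),\qquad E_2=(a,1-a),\quad N_2=(1-a,P-1+a).
\end{equation}
Note that $\lvert N_1\rvert+\lvert N_2\rvert=P-1$.
Let $\omega_i$ be the harmonic measure of $E_i$ in $\mathcal C_i$.
The vertical lines $\Gamma\triangleq\{\nu=1/2\}$ and $\Gamma'\triangleq\{\nu=P/2\}$ are regarded as subsets of both cylinders.
They coincide in $\mathcal C_1$ when $P$ is odd, but never in $\mathcal C_2$.
For functions $h_i$ on $\mathcal C_i$, we impose
\begin{subequations}\label{eq:constraints}
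\begin{align}
h_1&\leq h_2\quad\text{on }\Gamma,\label{eq:c1}\\
h_2&\leq h_1\quad\text{on }\Gamma'.\label{eq:c2}
\end{align}
\end{subequations}
For resonant pulses,~\eqref{eq:c2} is dropped.

\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium is a pair of continuous functions $h_i:\mathcal C_i\to[0,1]$ that satisfy~\eqref{eq:constraints} and the following conditions.
\begin{enumerate}
\item Each $h_i$ is even about $\Gamma$ and $\Gamma'$, and locally of class $W^{2,2}$ up to either side of these lines.
\item It tends to $1$ on $E_i$ and to $0$ on $N_i$, except possibly at the feet of the lines.
\item There are measures $\mu=m(y)\der y$ on $\Gamma$ and $\mu'=m'(y)\der y$ on $\Gamma'$, with densities $m,m'\geq0$, such that
\begin{equation}\label{eq:EL}
\Delta h_1=\mu-\mu',\qquad\Delta h_2=\mu'-\mu.
\end{equation}
Each density vanishes wherever the constraint on its line is strict, and $m'\equiv0$ in the resonant case.
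\end{enumerate}
\end{definition}

One may think of $h_1$ and $h_2$ as the temperatures of two conductors heated along their signal arcs.
Heat can pass from the first to the second along $\Gamma$, and from the second to the first along $\Gamma'$.

\begin{proposition}[Existence and uniqueness]\label{prop:eq}
For every integer $P\geq2$ and $0<\alpha\leq1$, there is exactly one equilibrium in the resonant case and exactly one in the nonresonant case.
For $\alpha<1$, it is the solution of the convex problem
\begin{equation}\label{eq:variational}
\min\ \sum_{i=1}^2\int_{\mathcal C_i}\lvert\nabla(h_i-\omega_i)\rvert^2\quad\text{subject to~\eqref{eq:constraints}},
\end{equation}
where $h_i-\omega_i$ ranges over $W^{1,2}_0$ of the corresponding disc.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:eq}.
\end{IEEEproof}

\section{Asymptotic fixed-lag performance}\label{sec:main}

By reflection, $h_i$ extends harmonically across $N_i$, except at the feet of the lines.
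This allows us to define the \textit{normalized delays}
\begin{equation}
\tau_i(\nu)\triangleq\frac P{4\pi}\,\partial_yh_i(\nu,0),\qquad\nu\in N_i.
\end{equation}

\begin{theorem}[Latency law]\label{thm:main}
Let the pulse be admissible, with integer $P\geq2$ and $0<\alpha\leq1$.
If $\rho\to\infty$ and $L/\ln\rho\to\ell\in(0,\infty)$, then
\begin{equation}\label{eq:Phi}
\rho\,\mmse_L(\rho)\longrightarrow\Phi(\ell)\triangleq1-\frac1P\sum_{i=1}^2\bigl\lvert\{\nu\in N_i:\tau_i(\nu)\leq\ell\}\bigr\rvert.
\end{equation}
In particular, $\Phi$ depends only on $P$, on $\alpha$ and on whether the pulse is resonant.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:structure} and~\ref{app:main}.
\end{IEEEproof}

At every frequency, $P-1$ dimensions of the observation contain only noise.
Formula~\eqref{eq:Phi} assigns to each of them a waiting time of $\tau_i(\nu)\ln\rho$ samples, after which it no longer contributes to the error.

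\begin{corollary}[Threshold and tail]\label{cor:tail}
Let the pulse be admissible, with $\alpha<1$.
There is $\ell_0>0$ such that $\Phi(\ell)=1$ for $\ell\leq\ell_0$.
Moreover,
\begin{equation}\label{eq:tail}
\Phi(\ell)=\frac1P+\frac1{\pi^2\ell}+O(\ell^{-2}),\qquad\ell\to\infty.
\end{equation}
Hence $\rho\,\mmse_L\to1$ whenever $0\leq L\leq\ell_0\ln\rho$, and $\rho\,\mmse_L\to1/P$ if and only if $L/\ln\rho\to\infty$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

For comparison, a stationary signal that occupies a single band of width $1/P$ has the same non-causal limit, and $\Lambda_{1/P}(\ell)=1/P+1/(2\pi^2\ell)+O(\ell^{-2})$.
Close to that limit, the CS signal therefore needs twice the lag.

\subsection{Synchronous gain}

Following~\cite{VilaRiba}, we measure the gain by the ratio between the synchronous and asynchronous errors.
Theorem~\ref{thm:main} and Proposition~\ref{prop:wss} yield
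\begin{equation}
\frac{\mmse_L}{\mmse_{L,\mathrm{WSS}}}\longrightarrow\zeta(\ell)\triangleq\frac{\Phi(\ell)}{\Lambda_{(1+\alpha)/P}(\ell)},
\end{equation}
which tends to the non-causal value $1/(1+\alpha)$ as $\ell\to\infty$.
For $\alpha<1$, Corollary~\ref{cor:tail} shows that the ratio tends to one at any fixed lag, including $L=0$.

The last statement differs from the causal expressions in~\cite[Sec.~VI]{VilaRiba}, where the error is of order $\rho^{-1}\ln\rho$.
Those expressions come from a continuous-time identity, which gives only an upper bound on the filtering error in discrete time~\cite[Sec.~IV]{Guo2005}.
Indeed, the estimate $x(n)/\sqrt\rho$ already has error $1/\rho$.

\section{Explicit latency curves}\label{sec:explicit}

\subsection{Full excess bandwidth}

\begin{corollary}[Case $\alpha=1$]\label{cor:full}
For an admissible pulse with $\alpha=1$,
\begin{equation}\label{eq:full}
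\Phi(\ell)=
\begin{cases}
\Lambda_{1/P}(\ell),&\text{if it is not resonant},\\[2pt]
\frac{P-1}P\,\Lambda_{1/(P-1)}\bigl(\frac{P-1}P\ell\bigr),&\text{if it is resonant}.
\end{cases}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Both equilibria are given in Appendix~\ref{app:eq}.
The nonresonant one consists of two pieces of the harmonic measure of a unit arc in $\mathbb H/P\mathbb Z$, so its delays are given by~\eqref{eq:tauW} with $W=1/P$.
In the resonant case, $h_1=0$ and $h_2=\omega_2$.
Then $\tau_1=0$ on an arc of length one, and $\tau_2$ is $P/(P-1)$ times~\eqref{eq:tauW} with $W=1/(P-1)$.
Substitution in~\eqref{eq:Phi} gives the result.
\end{IEEEproof}

\subsection{Moderate excess bandwidth}

For $c>0$, consider the slit strip
\begin{equation}
\Omega_c\triangleq\{w=\nu+\ju y:0<\nu<P/2,\ y>0\}\setminus\{\tfrac12+\ju y:y\leq c\}.
\end{equation}
Let $\varphi_c$ be a conformal (Schwarz-Christoffel) map of $\Omega_c$ onto the upper half-plane that fixes infinity, and let
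\begin{equation}
\Theta_c(w)\triangleq\frac1\pi\sum_{r\in\{a,1-a\}}\frac{\varphi_c'(r)}{\varphi_c(w)-\varphi_c(r)}.
\end{equation}

\begin{theorem}[Case $\alpha<1-1/P$]\label{thm:slit}
Let $0<\alpha<1-1/P$.
There is a height $c$ such that $\im\int_0^{P/2}\Theta_c(w)\der w=-1$, the integral being taken inside $\Omega_c$.
With this $c$, every admissible pulse, resonant or not, satisfies
\begin{equation}\label{eq:slit}
\Phi(\ell)=1-\frac2P\Bigl\lvert\Bigl\{\nu\in\bigl(a,\tfrac12\bigr)\cup\bigl(1-a,\tfrac P2\bigr):\frac P{4\pi}\Theta_c(\nu)\leq\ell\Bigr\}\Bigr\rvert.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:slit}.
\end{IEEEproof}

For $P=2$ and $\alpha<1/2$, we may take $\varphi_c(w)=\sqrt{\beta+\cos2\pi w}$, with $\beta\triangleq\cosh2\pi c$.
Then~\eqref{eq:slit} becomes $\Phi(\ell)=1-\lvert\{\nu\in(0,\frac12):\tau(\nu)\leq\ell\}\rvert$, where
\begin{equation}
\tau(\nu)=\frac{\sin\pi\alpha}{\pi\lvert\cos2\pi\nu+\cos\pi\alpha\rvert}\sqrt{\frac{\beta+\cos2\pi\nu}{\beta-\cos\pi\alpha}},
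\end{equation}
and the equation for $c$ reads
\begin{equation}
\int_0^c\frac{\sin\pi\alpha}{\cosh2\pi y-\cos\pi\alpha}\sqrt{\frac{\beta-\cosh2\pi y}{\beta-\cos\pi\alpha}}\,\der y=\frac14.
\end{equation}

\section{Illustration}\label{sec:illustration}

We now evaluate the previous formulas for root raised cosines delayed by a known offset of $\varepsilon$ samples.
All of them have $\lVert\mathbf b(\nu)\rVert^2=P$, so their KL spectrum and their non-causal MMSE do not depend on $\alpha$ or $\varepsilon$.

The pulse used in~\cite[Sec.~VIII]{VilaRiba} has $\alpha=1$, that is, $B(\nu)=\cos(\pi\nu/2)\eu^{-\ju2\pi\nu\varepsilon/P}$ on $(-1,1)$.
Here $B_+=B_-$, and after cancelling common factors in~\eqref{eq:R}, resonance means that $B_+(s+P)\equiv(-1)^PB_+(s)$.
This holds exactly when
\begin{equation}
P\text{ is even and }\varepsilon-P/4\in\mathbb Z.
\end{equation}
At these offsets, the two samples taken a quarter of a symbol before and after each pulse center have identical signal components, so their difference is pure noise.

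The example $P=4$, $\varepsilon=0$ of~\cite{VilaRiba} is thus resonant.
Its curve equals $3/4$ for $0<\ell\leq2/(3\sqrt3\pi)\approx0.123$, and then decreases to $1/4$.
For any noninteger offset, the curve instead equals $1$ up to $\ell=\tan(\pi/8)/(2\pi)\approx0.066$.
It reaches $1/2$ at $\ell=1/(2\pi)\approx0.159$, which is the point where the time-invariant smoother only starts to remove noise.

Finally, let $P=2$ and $\varepsilon=0$.
For $\alpha=1$, the pulse is not resonant.
For $\alpha=1/2$, we have $\omega_1+\omega_2=1$ and $\omega_1(\frac12,y)\leq\frac12\leq\omega_1(0,y)$, so $(\omega_1,\omega_2)$ is itself the equilibrium.
Above the respective thresholds $1/(2\pi)$ and $1/\pi$, we obtain
\begin{equation}
\Phi(\ell)\big\rvert_{\alpha=1}=\frac12+\frac1\pi\arcsin\frac1{2\pi\ell},\qquad
\Phi(\ell)\big\rvert_{\alpha=1/2}=\frac12+\frac1\pi\arcsin\frac1{\pi\ell}.
\end{equation}
These two signals have the same KL spectrum, yet the second needs twice the lag to reach any given error.

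\section{Conclusions}

We have determined the high-SNR trade-off between latency and error in the synchronous smoothing of PAM signals with admissible pulses.
The KL spectrum fixes the error that is eventually reached.
The lag needed to approach it is fixed by the band edges and by the resonance condition, through a convex problem in the plane.

The results are limits for a fixed pulse, and we have not obtained rates of convergence in the SNR.
Such rates cannot be uniform over the class, since $\Phi$ changes abruptly at resonant timing offsets.
Describing that transition is a natural next step.
Pulses with nonanalytic roll-off, more spectral pieces or excess bandwidth above one also remain outside the present analysis.

\appendices

\section{Proof of Proposition~\ref{prop:eq}}\label{app:eq}

Throughout the appendices, $D\triangleq h_1-h_2$.

\textit{Uniqueness.}
Given two equilibria $h$ and $\tilde h$, let $M(y)=\sum_i\int(h_i-\tilde h_i)^2\der\nu$, each integral being taken over one period.
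By~\eqref{eq:EL}, in the sense of distributions,
\begin{equation}
\frac12\frac{\der^2M}{\der y^2}=\sum_i\int\lvert\nabla(h_i-\tilde h_i)\rvert^2\der\nu+(D-\tilde D)\big\rvert_\Gamma(m-\tilde m)-(D-\tilde D)\big\rvert_{\Gamma'}(m'-\tilde m').
\end{equation}
The second term equals $-D\tilde m-\tilde Dm\geq0$, and the third equals $D\tilde m'+\tilde Dm'\geq0$.
Thus $M$ is convex, bounded and nonnegative on $(0,\infty)$, with $M(0^+)=0$.
It must vanish.

\textit{Existence for $\alpha=1$.}
In the resonant case, take $h_1=0$ and $h_2=\omega_2$.
In the nonresonant case, let $\omega$ be the harmonic measure of $(0,1)$ in $\mathbb H/P\mathbb Z$.
It is even about $\nu=1/2$ and decreases with the circular distance from that line.
Set $h_2=\omega$ for $1-P/2\leq\nu\leq P/2$ and $h_1=\omega$ for $P/2\leq\nu\leq P/2+1$, and extend both periodically.
Then $h_1\leq h_2$ everywhere, with equality on $\Gamma'$.
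Equation~\eqref{eq:EL} holds with $m=0$ and $m'=-2\partial_\nu\omega(P/2,y)\geq0$.

\textit{Existence for $\alpha<1$.}
The constraints in~\eqref{eq:variational} are understood in the sense of traces, so the feasible set is closed and convex.
It contains $(\chi_1\omega_1,\chi_2\omega_2)$, where $\chi_i\geq0$ is smooth on the closed disc and equals one near $\overline{E_i}$, with $\chi_1=0$ on $\Gamma$ and $\chi_2=0$ on $\Gamma'$.
Hence there is a unique minimizer $h$.
The reflection $\nu\mapsto1-\nu$ fixes both lines in both cylinders, so $h$ is even about them.

Since $\omega_i$ is harmonic,
\begin{equation}\label{eq:VI}
\sum_i\int\nabla h_i\cdot\nabla\psi_i\geq0
\end{equation}
whenever $\psi$ has compact support and $h+\psi$ is feasible.
This includes all smooth compactly supported pairs $\psi$ that satisfy the constraints.
The left side of~\eqref{eq:VI} is therefore $\int_\Gamma(\psi_2-\psi_1)\der\mu+\int_{\Gamma'}(\psi_1-\psi_2)\der\mu'$ for some positive measures, with $\mu'=0$ in the resonant case.
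This is~\eqref{eq:EL}.
In particular, $h_i-\omega_i$ is harmonic off the lines and has zero trace, which gives the boundary values.

For regularity, we use the standard difference quotient argument~\cite{KS1980}.
Let $\partial^t$ be the difference quotient in $y$ with step $t$, and let $\chi(y)$ be a smooth cutoff with compact support in $(0,\infty)$.
For small $\epsilon>0$, the pair $h+\epsilon\,\partial^{-t}(\chi^2\partial^th)$ is at each height a convex combination of three vertical shifts of $h$, so it is feasible.
Then~\eqref{eq:VI} yields
\begin{equation}
\lVert\chi\nabla\partial^th\rVert_{L^2}\leq2\lVert(\partial_y\chi)\partial^th\rVert_{L^2}.
\end{equation}
Thus $\partial_yh_i\in W^{1,2}_{\mathrm{loc}}$.
As $\partial_\nu^2h_i=-\partial_y^2h_i$ off the lines, $h_i$ is locally $W^{2,2}$ up to each side of them.
It follows that $h_i$ is continuous and that $\mu$ and $\mu'$ have densities.
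Where a constraint is strict, $h_2$ may be perturbed with either sign, so the corresponding density vanishes.

It remains to show that $0\leq h_i\leq1$.
Let $\phi\geq0$ be smooth, convex and $1$-Lipschitz, and let it vanish exactly on $[0,1]$.
The function $M(y)=\sum_i\int\phi(h_i)\der\nu$ has second derivative $\sum_i\int\phi''(h_i)\lvert\nabla h_i\rvert^2\der\nu\geq0$.
Here the terms from~\eqref{eq:EL} cancel, because $h_1=h_2$ wherever a density is positive.
Moreover, $M(y)\leq\sum_i\int\lvert h_i-\omega_i\rvert\der\nu\leq C\sqrt y$ by the Cauchy-Schwarz inequality.
A nonnegative convex function on $(0,\infty)$ with this bound is zero.\hfill\IEEEQED

\section{Local structure of the equilibrium}\label{app:structure}

Part (b) of the next lemma adapts a classical reflection argument for planar problems with inequalities on a line (cf.~\cite{Lewy1968}).

\begin{lemma}\label{lem:structure}
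The equilibrium has the following properties.
\begin{itemize}
\item[(a)] If $P\geq3$, then $h_2$ is strictly decreasing in $\nu\in[1/2,P/2]$. Consequently, for odd $P$, the equality $h_1=h_2$ cannot hold on $\Gamma$ and $\Gamma'$ at the same height.
\item[(b)] Outside a discrete set, each point of a constrained line has a neighborhood of one of two types.
\begin{itemize}
\item \textit{Separated:} the constraint holds strictly throughout the neighborhood.
\item \textit{Crossing:} $h_1=h_2$ on the line, and the reverse of the constraint holds weakly on both sides of it. Moreover, the two functions that equal $h_1$ on one side and $h_2$ on the other are harmonic.
\end{itemize}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) For $0<t<(P-1)/2$, consider $h_2(\nu-t,y)-h_2(\nu+t,y)$ on the strip $1/2<\nu<P/2$.
It is bounded, it vanishes on both sides by evenness, and it is superharmonic by~\eqref{eq:EL}.
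Its values at $y=0$ are nonnegative, and they equal one near $\nu=1-a$.
Hence it is positive, which proves the monotonicity.
For odd $P$, the function $h_1$ takes the same values on both lines, and the second claim follows.

(b) Points with $D\neq0$ are separated, by continuity.
Take a point of $\Gamma$ with $D=0$.
The measure $\mu'$ does not act near it, either because the lines are distinct in $\mathcal C_1$ or by (a).
So $h_1+h_2$ is harmonic there, while $D$ is even and $\partial_\nu D=m$ on the right side of the line.
Since $Dm=0$, and $\partial_yD=0$ almost everywhere on $\{D=0\}$, we have $m\,\partial_yD=0$ almost everywhere on the line.

The function $(\partial_\nu D+\ju\partial_yD)^2$ is holomorphic on the right side, belongs to $W^{1,1}$ up to the line, and has the real trace $m^2-(\partial_yD)^2$.
It therefore extends holomorphically by reflection.
If it vanishes identically, then $D\equiv0$ and the neighborhood is crossing.
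Otherwise, its zeros are isolated.
On an interval where it is positive, $m>0$ and $D=0$.
The odd extension of $D$ from the right is then harmonic, and $D\geq0$ near the interval, which is the crossing case.
On an interval where it is negative, $m=0$, so $D$ is harmonic and $\partial_yD\neq0$.
Since $D\leq0$ on the line, this forces $D<0$ on the interval.
The argument for $\Gamma'$ is the same, with $-D$ in place of $D$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For positive definite matrices, let $\dist(\mathbf X,\mathbf Y)$ be the Thompson distance, that is, the least $r$ with $\eu^{-r}\mathbf X\leq\mathbf Y\leq\eu^r\mathbf X$.
If $\mathbf G$ is holomorphic and invertible, then
\begin{equation}\label{eq:subharmonic}
\dist(\mathbf H_q,\mathbf G\mathbf G^{\He})=2\max\bigl\{\ln\lVert\mathbf F^{-1}\mathbf G\rVert,\ln\lVert\mathbf G^{-1}\mathbf F\rVert\bigr\}
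\end{equation}
is subharmonic.
We will construct a matrix $\mathbf K_q$ that is locally close to one of the form $\mathbf G\mathbf G^{\He}$, and compare it with $\mathbf H_q$.

\subsection{The comparison matrix}

To each $s\in\mathbb H$ with $2\nu\notin\mathbb Z$ we attach a \textit{frame} of $P$ weighted vectors:
\begin{itemize}
\item $\mathbf e(t)$ with weight $h_1(t)$, for the translate $t$ of $s$ with $\lvert\re t\rvert<1/2$;
\item $\mathbf v(t)$ with weight $h_2(t)$, for the $P-1$ translates with $1-P/2<\re t<P/2$.
\end{itemize}
Denoting these vectors by $\mathbf w_p$ and their weights by $g_p$, we set
\begin{equation}\label{eq:K}
\mathbf K_q(s)\triangleq\sum_{p=1}^P\eu^{qg_p(s)}\mathbf w_p(s)\mathbf w_p^{\He}(s).
\end{equation}
This matrix has period one, so it is a function on $\mathcal C_1$.

Let $Z\subset\mathcal C_1$ be the image of the exceptional points of Lemma~\ref{lem:structure}(b), together with the zeros in $\lvert\re s\rvert\leq2P$ of $B_+$, of $B_-$ and, in the nonresonant case, of $R$.
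This set is discrete.
Outside $Z$, the families described in Section~\ref{ssec:resonance} that occur below are bases.

We will use the following \textit{exchange rule}.
Suppose that, near a point, a basis vector $\mathbf w_i$ is replaced by $\sum_pc_p\mathbf w_p$ and its weight is kept.
Assume that the $c_p$ are holomorphic, that $c_i\neq0$ at the point, and that $g_p\geq g_i$ whenever $c_p\not\equiv0$.
Then~\eqref{eq:K} moves by a distance bounded independently of $q$.
Indeed, the change of basis between the scaled vectors $\eu^{qg_p/2}\mathbf w_p$ differs from the identity in one column, with entries $c_p\eu^{q(g_i-g_p)/2}$.
Both this matrix and its inverse are bounded.
The rule may be applied separately on either side of a line.

\subsection{Interior points}

\begin{lemma}\label{lem:interior}
Near each point of $\mathcal C_1\setminus Z$, the weights can be relabeled as $P$ harmonic functions.
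Moreover, there are holomorphic invertible matrices $\mathbf G_q$ such that $\dist(\mathbf K_q,\mathbf G_q\mathbf G_q^{\He})\leq C$, where the neighborhood and $C$ do not depend on $q$.
\end{lemma}
\begin{IEEEproof}
It suffices to reach, by exchanges, a single holomorphic basis with harmonic weights.
We can then take $\mathbf G_q$ with columns $\eu^{q\gamma_p/2}\mathbf w_p$, where $\gamma_p$ is holomorphic and $\re\gamma_p=g_p$.

Nothing needs to be done unless a translate of the point lies on $\Gamma$ or $\Gamma'$.
As $s$ moves from left to right, the frame can change in two ways:
\begin{itemize}
\item[(A)] A translate $t$ crosses $\Gamma$. Then $\mathbf e(t)$ is replaced by $\mathbf e(t-1)$, with weight $h_1(t)$. The vector $\mathbf v(t)$ is present on both sides, with weight $h_2(t)$.
\item[(B)] A translate $t'$ crosses $\Gamma'$. Then $\mathbf v(t')$ is replaced by $\mathbf v(t'-P+1)$, with weight $h_2(t')$. The $P-2$ intermediate translates of $\mathbf v$ are present on both sides, and their weights are larger by Lemma~\ref{lem:structure}(a).
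\end{itemize}
The two changes occur together exactly when $P$ is odd.
We treat (B) first.

Suppose that the pulse is resonant or that $t'$ is separated.
On the right side, exchange $\mathbf v(t'-P+1)$ for $\mathbf v(t')$.
In the resonant case this is allowed because $\mathbf v(t')$ lies in the span of the $P-1$ preceding translates.
In the separated case it is allowed because $h_2(t')$ is the smallest weight.
In both cases $m'$ vanishes near the height considered, so (B) has been removed.

Suppose instead that the pulse is not resonant and that $t'$ is crossing.
Then $h_1$ is the smallest weight on both sides.
Exchange the vector $\mathbf e$ for $\mathbf v(t'-P+1)$ on the left, and for $\mathbf v(t')$ on the right.
Both sides now use the same $P$ translates of $\mathbf v$, which form a basis since $R\neq0$.
The weights of the first and last of them are harmonic by Lemma~\ref{lem:structure}(b).
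The other weights are harmonic as well, because $m$ vanishes near this height if $P$ is odd.
No vector $\mathbf e$ remains, so we are done.

Now suppose that (A) is still present, and recall from~\eqref{eq:v} that each of $\mathbf e(t)$, $\mathbf e(t-1)$ and $\mathbf v(t)$ is a combination of the other two, with nonzero coefficients.
If $t$ is separated, then $h_1<h_2$, and we exchange $\mathbf e(t-1)$ for $\mathbf e(t)$ on the right.
All weights are harmonic, since $m=0$ nearby.
If $t$ is crossing, then $h_1\geq h_2$, and we exchange $\mathbf v(t)$ for $\mathbf e(t-1)$ on the left and for $\mathbf e(t)$ on the right.
The vector $\mathbf e(t)$ now has weight $h_1$ on the left and $h_2$ on the right, and conversely for $\mathbf e(t-1)$.
These weights are harmonic by Lemma~\ref{lem:structure}(b).
\end{IEEEproof}

\subsection{Boundary points}

Let $\nu_0$ be real, outside $\frac12\mathbb Z$ and $\pm a+\mathbb Z$.
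Assume also that $\mathbf b(\nu_0)\neq\mathbf 0$ and that the frame is a basis at $\nu_0$.
These conditions exclude finitely many points per period.
On the real axis near $\nu_0$, one frame vector, say $\mathbf w_1$, is parallel to $\mathbf b$ and has weight one, and the other weights are zero.
All weights extend harmonically across the axis.
For $i,p\geq2$, either $g_i\equiv g_p$ or $\partial_y(g_i-g_p)$ has isolated zeros on the axis.
We call $\nu_0$ \textit{regular} if it also avoids these zeros.
All but countably many points are regular.

On a small half-disc $U\subset\mathbb H$ centered at a regular point, we may order the frame so that $g_1\geq g_2\geq\dots\geq g_P$.
On the real axis, the Gram-Schmidt process gives $[\mathbf w_1,\dots,\mathbf w_P]=\mathbf Q\mathbf T$, with $\mathbf Q$ unitary and $\mathbf T$ upper triangular.
Both factors are real analytic, and so is $\lambda\triangleq\lVert\mathbf b\rVert^2$.
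After shrinking $U$, they extend holomorphically beyond $\overline U$, with $\mathbf Q$ and $\mathbf T$ invertible and $\re\lambda>0$.
With $\re\gamma_p=g_p$ as before, define
\begin{equation}\label{eq:Gboundary}
\mathbf G_q\triangleq\mathbf Q\Diag\bigl((\lambda+\eu^{-q})^{1/2}\eu^{q\gamma_1/2},\eu^{q\gamma_2/2},\dots,\eu^{q\gamma_P/2}\bigr).
\end{equation}
On the diameter of $U$, we have exactly $\mathbf G_q\mathbf G_q^{\He}=\mathbf I+\rho\,\mathbf b\mathbf b^{\He}$.
In $U$, the numbers $[\mathbf T^{\pm1}]_{i,p}\eu^{q(g_p-g_i)/2}$ are bounded, since they vanish unless $i\leq p$.
Therefore $\dist(\mathbf K_q,\mathbf G_q\mathbf G_q^{\He})\leq C$ there.

Let $u_q\triangleq q^{-1}\dist(\mathbf H_q,\mathbf G_q\mathbf G_q^{\He})$, which is uniformly bounded for $q\geq1$ by~\eqref{eq:apriori}.
The two matrices in~\eqref{eq:subharmonic} are bounded and holomorphic in $U$, and unitary almost everywhere on the diameter.
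Hence
\begin{equation}\label{eq:poisson}
u_q(s)\leq\int_{\partial U\cap\mathbb H}u_q\,\der\varpi_s,
\end{equation}
where $\varpi_s$ is the harmonic measure of $U$ seen from $s$.
For $s$ near $\nu_0$, its density on the semicircle is at most $Cy$.

\subsection{Passage to the limit}

On $\mathcal C_1\setminus Z$, define
\begin{equation}
\delta(s)\triangleq\limsup_{q\to\infty,\ s'\to s}\ q^{-1}\dist\bigl(\mathbf H_q(s'),\mathbf K_q(s')\bigr).
\end{equation}
By~\eqref{eq:apriori} and $0\leq g_p\leq1$, we have $0\leq\delta\leq1$.
By Lemma~\ref{lem:interior} and~\eqref{eq:subharmonic}, $\delta$ is locally the same upper limit of a uniformly bounded family of continuous subharmonic functions.
It is upper semicontinuous by construction, and Fatou's lemma preserves the sub-mean inequality.
So $\delta$ is subharmonic.
By~\eqref{eq:poisson}, it tends to zero at every regular boundary point.

In the disc model, the remaining boundary of $\mathcal C_1\setminus Z$ consists of $Z$, the puncture and the nonregular points.
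This set is countable, and hence polar.
The extended maximum principle~\cite[Th.~3.6.9]{Ransford} states that a subharmonic function on a bounded domain is nonpositive if it is bounded above and has nonpositive upper limits on the boundary outside a polar set.
We conclude that $\delta\equiv0$.

Return now to a regular point $\nu_0$.
We have shown that $u_q\to0$ on the semicircle.
Dominated convergence in~\eqref{eq:poisson} gives $u_q(\nu_0-\ju y)\leq\epsilon_qy$ for small $y$, where $\epsilon_q\to0$ does not depend on $y$.
At $s_q\triangleq\nu_0-\ju\kappa P/(4\pi q)$, this means that
\begin{equation}
\dist\bigl(\mathbf H_q(s_q),\mathbf G_q(s_q)\mathbf G_q^{\He}(s_q)\bigr)\leq\frac{\kappa P}{4\pi}\epsilon_q\longrightarrow0.
\end{equation}
Furthermore, $\mathbf Q(s_q)$ tends to a unitary matrix and $qg_1(s_q)\to\infty$.
It follows from~\eqref{eq:Gboundary} that
\begin{equation}
\Tr\mathbf H_q^{-1}(s_q)\longrightarrow\sum_{p=2}^P\exp\Bigl(-\frac{\kappa P}{4\pi}\partial_yg_p(\nu_0,0)\Bigr).
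\end{equation}
As $\nu_0$ runs over one period, the weights $g_2,\dots,g_P$ run once over $h_1$ on $N_1$ and $h_2$ on $N_2$.
Since $\Tr\mathbf H_q^{-1}\leq P$, dominated convergence in~\eqref{eq:laplace} yields
\begin{equation}
\int\eu^{-\kappa\ell}\der\sigma_q(\ell)\longrightarrow\frac1P\sum_{i=1}^2\int_{N_i}\eu^{-\kappa\tau_i(\nu)}\der\nu,\qquad\kappa>0.
\end{equation}
The continuity theorem and~\eqref{eq:sandwich} prove~\eqref{eq:Phi} at every continuity point of $\Phi$.

Finally, $\Phi$ is continuous on $(0,\infty)$.
For $\alpha=1$, this follows by evaluating it on the explicit equilibria, as in~\eqref{eq:full}.
For $\alpha<1$, the delay $\tau_i$ is real analytic on each half of $N_i$ and unbounded at the end that touches $E_i$, where the boundary value jumps.
Its level sets therefore have length zero.\hfill\IEEEQED

\section{Proof of Corollary~\ref{cor:tail}}\label{app:tail}

By Lemma~\ref{lem:interior}, the smallest weight $g_{\min}$ is superharmonic on $\mathcal C_1\setminus Z$.
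It is continuous and $Z$ is discrete, so it is superharmonic on $\mathcal C_1$.
When $\alpha<1$, every component of $\mathcal C_i\setminus(\Gamma\cup\Gamma')$ borders on $E_i$, so each $h_i$ is positive off the lines.
Hence $g_{\min}>0$ everywhere.
The minimum principle on $0<y<1$ gives $g_{\min}(\nu,y)\geq y\min_{\nu'}g_{\min}(\nu',1)$.
The delays are thus bounded below by a positive constant, which proves the existence of $\ell_0$.

Next, we show that the delays are bounded near the feet of the lines.
The sum of the weights is $h_1(s)+\sum_{p=0}^{P-2}h_2(s+p)$.
It is harmonic by~\eqref{eq:EL}, it is bounded, and it has boundary value one, so it equals one.
Near $\nu=0$ the weight $h_1$, and near $\nu=1/2$ the weight $h_2$, is superharmonic with boundary value one.
Comparison with the harmonic measure of a half-disc shows that this weight is at least $1-Cy$.
All the other weights are then at most $Cy$.

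The delays can therefore be unbounded only at the four endpoints of $N_1$ and $N_2$.
Near each of them, $h_i-\omega_i$ extends harmonically by reflection.
At distance $r$ from the endpoint, this gives $\tau_i=P/(4\pi^2r)+O(1)$.
Each endpoint contributes a length $P/(4\pi^2\ell)+O(\ell^{-2})$ to the sets $\{\tau_i>\ell\}$, and~\eqref{eq:tail} follows from $\lvert N_1\rvert+\lvert N_2\rvert=P-1$.
The last two assertions follow from Theorem~\ref{thm:main}, the monotonicity of the error in $L$, and $\rho\,\mmse_\infty\to1/P$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:slit}}\label{app:slit}

Let $h$ be the imaginary part of a primitive of $\Theta_c$, normalized by $h(0,0)=1$.
Then $\partial_yh=\re\Theta_c$ and $\partial_\nu h=-k_c$, where $k_c\triangleq-\im\Theta_c>0$ is the sum of the Poisson kernels of $\Omega_c$ at $a$ and $1-a$.
It follows that $h$ has zero normal derivative on the sides of the strip and on both faces of the slit.
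Along the bottom, on either side of the slit, it is constant except for drops of size one at $a$ and $1-a$.
As $\Theta_c$ decays exponentially, $h$ is bounded and has a limit at infinity.
At the tip of the slit, $\Theta_c$ is a holomorphic function of the square root of the local coordinate.
So $\nabla h$ is continuous there, and the second derivatives of $h$ are square integrable.

\textit{Choice of $c$.}
Since $\partial_y^2h=\partial_\nu k_c$, integration by parts along the two sides gives
\begin{equation}
\Psi(c)\triangleq h(0,0)-h(\tfrac P2,0)=\int_0^\infty y\bigl[\partial_\nu k_c(0,y)-\partial_\nu k_c(\tfrac P2,y)\bigr]\der y.
\end{equation}
The kernels $k_c$ depend continuously on $c\in[0,\infty]$ and are dominated by $k_0$, which decays exponentially.
They vanish on the two sides, so the same holds for their normal derivatives there.
The integral is therefore continuous on $[0,\infty]$.
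Without a slit, the two drops give $\Psi(0)=2$.
For $c=\infty$, the kernel equals $-\partial_\nu\omega_1$ to the left of the slit and $-\partial_\nu\omega_2$ to the right.
The limits of $\omega_1$ and $\omega_2$ at infinity are $1-\alpha$ and $\alpha/(P-1)$, so the integral equals
\begin{equation}
\alpha+\frac\alpha{P-1}<1.
\end{equation}
Hence $\Psi(c)=1$ for some finite $c>0$, which is the stated condition.
For this height, $h$ takes the values $1,0,1,0$ on $(0,a)$, $(a,\frac12)$, $(\frac12,1-a)$ and $(1-a,\frac P2)$.
The maximum principle gives $0\leq h\leq1$.

Let $h_1$ and $h_2$ be the restrictions of $h$ to $\nu<1/2$ and $\nu>1/2$, extended to $\mathcal C_1$ and $\mathcal C_2$ by reflection.
They satisfy~\eqref{eq:EL} with $m'=0$.
The density $m$ is zero for $y<c$ and equals $2k_c(\frac12,y)$ for $y>c$, where $h_1=h_2$ on $\Gamma$.
Only the constraints remain to be checked.

\textit{Constraint~\eqref{eq:c1}.}
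For $y<c$, the jump $h(\frac12^+,y)-h(\frac12^-,y)$ has second derivative $\partial_\nu k_c(\frac12^+,y)-\partial_\nu k_c(\frac12^-,y)$.
This is nonnegative, because $k_c$ is positive and vanishes on the slit.
The jump and its first derivative vanish at $y=c$, so the jump is nonnegative.

\textit{Constraint~\eqref{eq:c2}.}
For $y\geq c$, the function $h$ decreases in $\nu$, so $h_1\geq h(\frac12,y)\geq h_2$ everywhere.
On the cylinder $0<y<c$ of circumference $P-1$, the difference $D=h_1-h_2$ is bounded and harmonic, and it is nonnegative at the top.
At the bottom, it is the indicator of $E_1+\mathbb Z$ minus that of $E_2$.
Seen from a point of $\Gamma'$, the Poisson kernel of the bottom decreases with the circular distance, by the reflection argument of Lemma~\ref{lem:structure}(a).
The arc $E_2$ is centered opposite to $\Gamma'$, so it has the least harmonic measure among all sets of length $\alpha$.
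The set $E_1+\mathbb Z$ has length $(P-1)(1-\alpha)>\alpha$.
Hence $D\geq0$ on $\Gamma'$.

The pair $(h_1,h_2)$ is thus the equilibrium in both the resonant and the nonresonant case.
Since $\partial_yh=\Theta_c$ on the bottom,~\eqref{eq:slit} follows from~\eqref{eq:Phi} and evenness.\hfill\IEEEQED

\end{document}
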